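# Fair Notification Optimization without Known Prices: A Rank-Based Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A mobile app can share its users' attention among notification types by running first-price auctions with pacing. Kroer, Sinha, Zhang, Cheng and Zhou proved that the pacing multipliers of such a system converge at the mean-square rate $O(\log t/t)$, provided that the equilibrium price of every user is given. They asked how to learn these prices online and how to handle spikes in user activity.

We give an algorithm that needs no prices and never exceeds a user's capacity. Its multipliers have mean-square error $O(S^2/t+\Delta^2)$. Here $S=\sum_j\sqrt{\rho_j}$, where $\rho_j$ is the per-period capacity of user $j$, and $\Delta$ is the per-period capacity of an unknown set of users whose activity is adversarial. The same rate bounds the squared utility shortfall of the buyers. No smoothness, non-degeneracy or uniqueness of prices is assumed.

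The shortfall bound is optimal up to an absolute constant for every capacity profile with $\rho_j\le1/2$. We also determine the cost of unknown prices when the only goal is to estimate the multipliers. With $m$ users of equal capacity, the minimax error is $\Theta(m/(t\log m))$ for $m/\log m\le t\le m^{4/3}$.

## 1 Introduction

A user will tolerate only a few notifications, while many teams within an app would like to send them. Kroer et al. [1] treat this conflict as a market. Notification types and the platform receive budgets of artificial currency, and each user has a capacity. A notification is sent when the paced bids for it beat the user's price. The equilibrium of this market maximizes a weighted geometric mean of the utilities.

To run the market online, one must learn both the pacing multipliers and the prices. The convergence theorem of [1] addresses the multipliers. Given the exact equilibrium prices, it shows that the PACE algorithm satisfies $\mathbb E\|\beta^t-\beta^*\|^2=O(\log t/t)$. That algorithm does not enforce capacities. Learning prices and reacting to spikes are handled there by heuristics and left as open questions.

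The obstacle is that prices cannot be estimated at any uniform rate. Consider a user whose notifications all have the same value. Her price is zero if they arrive slightly slower than her capacity allows, and it is the full bid if they arrive slightly faster. For any sample size, the two cases can be made arbitrarily hard to distinguish.

We show that accurate prices are unnecessary. It is enough for a price to have approximately the right *rank* among the user's bids. Our results are as follows.

1. We remove the price input, enforce all capacities, and allow arbitrary spikes for a subset of users. Without spikes, the rate is $O(1/t)$ in every market (Theorem 1).
2. The resulting utility guarantee has optimal dependence on the horizon, on the capacities and on the spikes (Theorem 2).
3. Without prices, even estimating the multipliers becomes harder as the number of users grows. We find the exact rate in the many-user regime (Theorem 3).

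### 1.1 Related Work

PACE is due to Gao, Kroer and Peysakhovich [2], and is an instance of regularized dual averaging [3]. Later work treats nonstationary and adversarial inputs [4, 5], and generalized-mean welfare with historical samples [6]. In these models items are not tied together by capacities, so there are no user prices to learn.

Capacities and concave objectives appear together in the work of Agrawal and Devanur [7] and Balseiro, Lu and Mirrokni [8], who obtain average regret of order $T^{-1/2}$. Converting such a bound through the curvature of the objective gives squared error of order $T^{-1/2}$. That route cannot give more, since the welfare loss is of order $T^{-1/2}$ in the example behind Theorem 2. Faster dual convergence is known under additional assumptions. Li and Ye [9] and Ma et al. [10] assume second-order growth of the dual, under which [10] obtains the rate $O(1/T)$. Gao et al. [11] assume a dual error bound. We obtain the $1/t$ rate for multipliers and utility shortfalls with no growth condition in the prices.

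Several ingredients of our algorithm are borrowed. Setting a price to an order statistic of past bids is a heuristic in [1]. Recomputing prices at doubling times follows Agrawal, Wang and Ye [12]. Combining a learned price with small feedback steps is close in spirit to [11]. Discounting early observations to avoid a logarithm is standard in strongly convex optimization [13]. The new step is the comparison with a nearby surrogate price in Proposition 1.

Theorem 3 belongs to a line of work in which bias correction gains a logarithmic factor in sample size [14, 15, 16]. Our lower bound is a reduction to the theorem of Jiao, Han and Weissman [15], and Bessel-function smoothing was used for related purposes in [16]. Our upper bound estimates the solution of a nonsmooth convex program, so it corrects the bias of subgradients rather than that of a scalar functional.

## 2 Model and Notations

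The *buyers* are the notification types $1,\dots,n$ and the platform, which has index $0$. Buyer $i$ has budget $B_i>0$. There are $m$ users and $T$ periods. User $j$ may receive at most $s_j\in\{1,\dots,T\}$ notifications. Write
$$\rho_j=s_j/T,\qquad S=\sum_{j=1}^m\sqrt{\rho_j}.$$

The input in a period is $\theta=(\mathcal V_j)_{j\in[m]}$. The *menu* $\mathcal V_j\subset\mathbb R_+^{n+1}$ is a nonempty finite set of value vectors, each of Euclidean norm at most $V$. At most one of them may be sent to user $j$, and sending $v$ gives utility $v_i$ to buyer $i$. The menu $\{0\}$ means that nothing was generated. The model of [1] is the case where each vector is supported on one type and the platform.

The inputs $\theta^1,\theta^2,\dots$ are i.i.d. from an unknown distribution $\mu$. Menus within a period may be correlated. Every buyer has positive value for some notification with positive probability.

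**The underlying solution.** The bid for user $j$ under multipliers $\beta$ is $b_j(\beta,\theta)=\max_{v\in\mathcal V_j}\langle\beta,v\rangle$. As in [1], the benchmark is a minimizer $(\beta^*,p^*)$ of
$$\sum_j\mathbb E\,[b_j(\beta,\theta)-p_j]^++\sum_j\rho_jp_j-\sum_iB_i\log\beta_i$$
over $\beta>0$ and $p\ge0$. The vector $\beta^*$ is unique, but $p^*$ need not be.

Let $b_j^*=b_j(\beta^*,\theta)$. The first-order conditions provide $x_j^*(\theta)\in[0,1]$ and $v_j^*(\theta)\in\operatorname{conv}\mathcal V_j$, with $\langle\beta^*,v_j^*\rangle=b_j^*$, such that
$$\mathbf 1\{b_j^*>p_j^*\}\le x_j^*\le\mathbf 1\{b_j^*\ge p_j^*\},\qquad \mathbb E x_j^*=\rho_j,\qquad u^*:=\sum_j\mathbb E[x_j^*v_j^*]=(B_i/\beta_i^*)_i. \tag{1}$$
The middle equality is without loss of generality. If a capacity is slack, then $p_j^*=0$, and we may increase $x_j^*$ on $\{b_j^*=0\}$, where $v_j^*=0$.

The algorithm of [1] uses known lower bounds $\underline u_i$ on $u_i^*$. We likewise take as input numbers $0<\ell_i\le u_i^*/2$, for instance $\underline u_i/2$. Define
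$$\sigma=\min_i\frac{\ell_i^2}{B_i},\qquad \beta(u)_i=\frac{B_i}{\max(u_i,\ell_i)},\qquad D(u)=\sum_iB_i\big([1-u_i/u_i^*]^+\big)^2 .$$
We call $D(u)$ the *shortfall*. It measures each buyer's loss separately, so a gain for one buyer cannot offset a loss for another.

**Spikes.** There is a fixed set $Z\subseteq[m]$ of users, unknown to the algorithm. In period $t$, an adversary who has seen $\theta^1,\dots,\theta^t$ replaces their menus by arbitrary menus with the same norm bound. Let $\Delta=\sum_{j\in Z}\rho_j$. The setting of [1] has $Z=\emptyset$.

## 3 Online Algorithm without Known Prices

The algorithm works in epochs of doubling length. It opens each epoch with an order-statistic price for every user, and then adjusts that price according to how often it is beaten.

**Algorithm 1.** Set $\bar u^0=0$ and $\beta^0=\beta(0)$. For $L=1,2,4,\dots$, epoch $L$ consists of the periods $t=L-1+\tau$ with $1\le\tau\le L':=\min(L,T-L+1)$. User $j$ is *active* in this epoch if $\rho_jL\ge2$. Inactive users receive nothing. In particular, nobody is active when $L=1$.

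1. At the start of the epoch, for each active user $j$:
   - Evaluate her $L/2$ bids from the previous epoch using $\hat\beta=\beta^{L/2-1}$. Set $p_j$ to the $\lceil\rho_jL/2\rceil$-th largest of them.
   - Give her a quota of $\lfloor\rho_jL'\rfloor$ notifications and the step size $\eta_j=300V^2S/(\sigma L\sqrt{\rho_j})$.
2. In period $t$, for each active user $j$:
   - Let $v_j$ maximize $\langle\beta^{t-1},v\rangle$ over her menu, and let $x_j=\mathbf 1\{\langle\beta^{t-1},v_j\rangle>p_j\}$.
   - Send $v_j$ if $x_j=1$ and her quota is not exhausted.
   - Set $p_j\leftarrow[p_j+\eta_j(x_j-\rho_j)]^+$.
3. At the end of period $t$, let $g^t$ be the sum of the vectors sent, and set
$$\bar u^t=\bar u^{t-1}+\frac{g^t-\bar u^{t-1}}{L/3+\tau},\qquad\beta^t=\beta(\bar u^t).$$

Step 3 is the PACE update, with earlier epochs discounted. No convex program is solved. A user's price falls linearly until her next notification or until it reaches zero, so it can be updated lazily. Each generated notification is evaluated at most twice.

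Let $U^t=\frac1t\sum_{r\le t}g^r$ be the realized average utility. All proofs are in Appendix A.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every $\mu$, every $Z$ and every adversary. Algorithm 1 never sends more than $s_j$ notifications to user $j$, and for all $1\le t\le T$,*
$$\mathbb E\|\beta^t-\beta^*\|^2\le\frac{CV^2}{\sigma^2}\Big(\frac{S^2}{t}+\Delta^2\Big),\qquad \mathbb E\,D(U^t)\le\frac{CV^2}{\sigma}\Big(\frac{S^2}{t}+\Delta^2\Big).$$

To interpret the bound, fix the buyers and $V$. Suppose that every user has capacity $s$, that each $\ell_i$ is of order $ms/T$, and that a fraction $\alpha$ of the users spike. Then $\mathbb E D(U^T)=O(1/s+\alpha^2)$, however large the number of users is.

**Surrogate prices.** The opening price may be far from $p_j^*$. The proof compares it instead with a nearby price that supports almost the equilibrium allocation.

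**Proposition 1.** *Fix an epoch $L$ and an active user $j\notin Z$ with opening price $q_j$. There are a price $\tilde p_j\ge0$ and a rule $y_j(\theta)\in[0,1]$, both determined by the history before the epoch, such that*
$$|\tilde p_j-q_j|\le V\|\hat\beta-\beta^*\|,\qquad\mathbf 1\{b_j^*>\tilde p_j\}\le y_j\le\mathbf 1\{b_j^*\ge\tilde p_j\}.$$
*Moreover, $\varepsilon_j:=\int|y_j-x_j^*|\,d\mu$ satisfies $\mathbb E\varepsilon_j^2\le6\rho_j/L$.*

Thus the distance that a price must travel is controlled by the error in the multipliers. This allows price steps of order $1/L$, although the dual has no guaranteed curvature in the prices.

## 4 The Cost of Unknown Prices and Hard Capacities

**Allocation.** Both terms in the shortfall bound are necessary.

**Theorem 2.** *Fix any capacities $1\le s_j\le T/2$ and any $Z\subseteq[m]$. There are a market with one notification type and $\ell=u^*/2$, and an adversary, such that every allocation respecting the capacities satisfies*
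$$\mathbb E\,D(U^T)\ge\frac{V^2}{160\,\sigma}\Big(\frac{S^2}{T}+\Delta^2\Big).$$
*This holds even for allocations chosen in hindsight.*

**Estimation.** Now suppose that we only wish to estimate $\beta^*$ from $\theta^1,\dots,\theta^t$. Call a market *uniform* if $\rho_j=1/m$ for all $j$, if $Z=\emptyset$, and if at most one menu per period differs from $\{0\}$. Users may still have different arrival rates and value distributions.

With known prices, the bound of [1] has no factor depending on $m$ in such markets. Theorem 1 gives $O(m/t)$. The next theorem shows that, without prices, the factor $m$ can be reduced by exactly a logarithm.

**Theorem 3.** *There are absolute constants $c,C,m_0>0$ such that the following hold for $m\ge m_0$ and $m/\log m\le t\le m^{4/3}$.*

*(a) There is a randomized estimator $\tilde\beta$ which, in every uniform market, satisfies*
$$\mathbb E\|\tilde\beta-\beta^*\|^2\le\frac{CV^2}{\sigma^2}\cdot\frac{m}{t\log m}.$$

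*(b) For every estimator, there is a uniform market with $n=1$, $B_i=1/2$, $\ell_i=1/4$ and $V=\sqrt2$ in which its mean-square error is at least $cm/(t\log m)$.*

In particular, $\beta^*$ can be estimated consistently from a bounded average number of notifications per user as $m\to\infty$. The estimator replaces the rule "keep each user's top few bids" by a signed weighting of the ranks.

## 5 Conclusion And Future Work

First-price pacing for notifications does not require known user prices. Order statistics and small feedback steps give optimal utility guarantees under hard capacities, and the effect of a spiking user is limited by her capacity.

Our results concern rates, and we have run no experiments. The constant in our proof of Theorem 1 is of order $10^8$, so the bound is not numerically informative at capacities such as five. A sharper analysis would be useful. Our spike model permits arbitrary behavior by some users, but does not cover trends that affect all users at once. We also do not treat second-price pacing.

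## A Additional Proofs

In the upper bounds we assume $V=\sigma=1$. This is achieved by first dividing all values and all $\ell_i$ by $V$, and then multiplying all budgets by the resulting $\sigma$. These changes preserve the decisions of Algorithm 1 and the claimed inequalities.

### A.1 For Section 3

We first record the usual dual averaging estimates. On $\mathcal B=\prod_i(0,B_i/\ell_i]$, define
$$F_u(\beta)=\langle\beta^*-\beta,u\rangle+\sum_iB_i\log(\beta_i/\beta_i^*),\qquad\Phi(u)=\max_{\beta\in\mathcal B}F_u(\beta).$$

**Lemma 1.** *Let $u,g\in\mathbb R^{n+1}$, $a>1$ and $u'=u+(g-u)/a$. Then*
$$\tfrac12\|\beta(u)-\beta^*\|^2\le\Phi(u)\le\tfrac12\|u-u^*\|^2, \tag{2}$$
$$a\Phi(u')\le(a-1)\Phi(u)+\langle\beta^*-\beta(u),g-u^*\rangle+\frac{\|g-u^*\|^2}{2(a-1)}. \tag{3}$$
*If $u\ge0$, then also $D(u)\le2\Phi(u)$.*

*Proof.* The function $F_u$ is 1-strongly concave on $\mathcal B$ and is maximized at $\beta(u)$. Hence
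$$F_u(\beta)\le\Phi(u)-\tfrac12\|\beta-\beta(u)\|^2.$$
Taking $\beta=\beta^*$ gives the first inequality in (2). Taking $u=u^*$ gives $F_{u^*}(\beta)\le-\frac12\|\beta-\beta^*\|^2$. The second inequality in (2) now follows from $F_u(\beta)=F_{u^*}(\beta)+\langle\beta^*-\beta,u-u^*\rangle$.

Next,
$$\begin{aligned}aF_{u'}(\beta)&=(a-1)F_u(\beta)+F_{u^*}(\beta)+\langle\beta^*-\beta,g-u^*\rangle\\&\le(a-1)\Phi(u)-\tfrac{a-1}2\|\beta-\beta(u)\|^2+\langle\beta^*-\beta,g-u^*\rangle.\end{aligned}$$
Maximizing over $\beta$ gives (3).

Finally, let $d_i=[1-u_i/u_i^*]^+\in[0,1]$. The point with coordinates $\beta_i^*(1+d_i)$ lies in $\mathcal B$, because $\ell_i\le u_i^*/2$. There $F_u$ equals $\sum_iB_i\big(\log(1+d_i)-d_i(1-d_i)\big)$, which is at least $\frac12\sum_iB_id_i^2$. ∎

**Proof of Proposition 1.** We drop the index $j$. Put $N=L/2$, $k=\lceil\rho N\rceil$, $\delta=\|\hat\beta-\beta^*\|$ and $\hat b=b(\hat\beta,\theta)$. Then $|\hat b-b^*|\le\delta$ for every $\theta$.

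Condition on the history before the previous epoch. This fixes $\hat\beta$, and the $N$ bids in Step 1 are i.i.d. copies of $\hat b$. Represent them as $\kappa(W_1),\dots,\kappa(W_N)$, where the $W_r$ are independent uniforms on $(0,1)$ and $\kappa$ is the nonincreasing quantile function of $\hat b$. If $W$ is the $k$-th smallest of these uniforms, then $q=\kappa(W)$ and
$$\mu(\hat b>q)\le W\le\mu(\hat b\ge q).$$
The variable $W$ is $\mathrm{Beta}(k,N+1-k)$. Its mean is within $1/N$ of $\rho$, and its variance is at most $k/N^2$. Since $\rho N\ge1$,
$$\mathbb E(W-\rho)^2\le\rho/N+2/N^2\le6\rho/L.$$

Let $\tilde p$ be the point of $[q-\delta,q+\delta]$ closest to $p^*$. It is nonnegative. There are three cases.

- If $\tilde p=p^*$, take $y=x^*$. Then $\varepsilon=0$.
- If $\tilde p=q+\delta<p^*$, take $y=\mathbf 1\{b^*>\tilde p\}$. Then $x^*\le y\le\mathbf 1\{\hat b>q\}$, so $\varepsilon\le W-\rho$.
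- If $\tilde p=q-\delta>p^*$, take $y=\mathbf 1\{b^*\ge\tilde p\}$. Then $\mathbf 1\{\hat b\ge q\}\le y\le x^*$, so $\varepsilon\le\rho-W$.

In every case $\varepsilon\le|W-\rho|$. ∎

**Proof of Theorem 1.** The quotas of user $j$ sum to at most $\rho_jT=s_j$, which proves feasibility.

Put $K=300$, $\omega_j=S/\sqrt{\rho_j}$ and $\|z\|_\omega^2=\sum_j\omega_jz_j^2$. Then
$$\eta_j=K\omega_j/L,\qquad\sum_j1/\omega_j=1,\qquad\sum_j\omega_j\rho_j=S^2,\qquad\sum_j|z_j|\le\|z\|_\omega .$$
Also $\|u^*\|\le\sum_j\rho_j\le S$.

Fix an epoch $L$, and let $J$ be the set of active users outside $Z$. Vectors indexed by $J$ are extended by zero. A subscript $\tau$ denotes the state after $\tau$ periods of the epoch, and $\mathcal F_\tau$ denotes the history up to that point. Define
$$H_\tau=(L/3+\tau)\Phi(\bar u_\tau)+\sum_{j\in J}\frac{(p_{j,\tau}-\tilde p_j)^2}{2\eta_j},$$
$$H=\max_{0\le\tau\le L'}H_\tau,\qquad M_L=\mathbb EH,\qquad A_L=S^2+L\Delta^2.$$
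The state is bounded, so $M_L<\infty$. We will show that $M_L=O(A_L)$. By (2) and the definition of $H_\tau$,
$$\|\beta_\tau-\beta^*\|^2\le\frac{6H_\tau}L,\qquad\sum_{j\in J}\frac{(p_{j,\tau}-\tilde p_j)^2}{\omega_j}\le\frac{2KH_\tau}L. \tag{4}$$

*Step 1: one period.* Write $\beta=\beta_{\tau-1}$ and $p_j=p_{j,\tau-1}$, and evaluate $y_j$ and $v_j^*$ at the current input. For $j\in J$, the pair $(x_j,v_j)$ is optimal at $(\beta,p_j)$, while $(y_j,v_j^*)$ is optimal at $(\beta^*,\tilde p_j)$. That is,
$$x_j(\langle\beta,v_j\rangle-p_j)\ge y_j(\langle\beta,v_j^*\rangle-p_j),\qquad y_j(\langle\beta^*,v_j^*\rangle-\tilde p_j)\ge x_j(\langle\beta^*,v_j\rangle-\tilde p_j).$$
Adding these gives
$$\langle\beta^*-\beta,x_jv_j\rangle+(p_j-\tilde p_j)x_j\le\langle\beta^*-\beta,y_jv_j^*\rangle+(p_j-\tilde p_j)y_j. \tag{5}$$

Since $\tilde p_j\ge0$, the price update increases the $j$-th term of the potential by at most
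$$(p_j-\tilde p_j)(x_j-\rho_j)+\tfrac12\eta_j(x_j-\rho_j)^2.$$
Write $g_\tau=\sum_{j\in J}x_jv_j+\xi_\tau$, where $\xi_\tau$ accounts for winners blocked by a quota and for notifications sent to $Z$. Combining the price estimate with (3) and (5), we obtain
$$H_\tau-H_{\tau-1}\le Y_\tau+\|\beta_{\tau-1}-\beta^*\|\,\|\xi_\tau\|+Q_\tau, \tag{6}$$
where
$$Y_\tau=\Big\langle\beta^*-\beta,\sum_{j\in J}y_jv_j^*-u^*\Big\rangle+\sum_{j\in J}(p_j-\tilde p_j)(y_j-\rho_j),$$
$$Q_\tau=\frac3{2L}\|g_\tau-u^*\|^2+\frac K{2L}\sum_{j\in J}\omega_j(x_j-\rho_j)^2.$$

*Step 2: the terms $Y_\tau$.* Extend $\varepsilon$ by setting $\varepsilon_j=\rho_j$ for inactive $j\notin Z$ and $\varepsilon_j=0$ for $j\in Z$. Inactive users have $\rho_j^2<2\rho_j/L$. Proposition 1 therefore gives $\mathbb E\|\varepsilon\|_\omega^2\le6S^2/L$.

Use (1), (4), Cauchy–Schwarz and $\sqrt6+\sqrt{2K}\le27$ to get
$$\begin{aligned}\mathbb E[Y_\tau\mid\mathcal F_{\tau-1}]&\le\|\beta-\beta^*\|\Big(\sum_j\varepsilon_j+\Delta\Big)+\sum_{j\in J}|p_j-\tilde p_j|\varepsilon_j\\&\le27\sqrt{H/L}\,(\|\varepsilon\|_\omega+\Delta).\end{aligned}$$
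The sum of these upper bounds over the epoch has expectation at most $27(\sqrt6+1)\sqrt{A_LM_L}$.

The part of $Y_\tau$ that involves the current input has absolute value at most $27\sqrt{H_{\tau-1}/L}\,\|y\|_\omega$. Hence
$$\operatorname{Var}(Y_\tau\mid\mathcal F_{\tau-1})\le27^2H_{\tau-1}\Sigma/L,\qquad\Sigma:=\sum_{j\in J}\omega_j(\rho_j+\varepsilon_j).$$
The variable $\Sigma$ is $\mathcal F_0$-measurable. For $j\in J$ we have $\mathbb E\varepsilon_j\le\sqrt{6\rho_j/L}\le\sqrt3\rho_j$, so $\mathbb E\Sigma\le3S^2$.

Apply Doob's $L^2$ inequality conditionally on $\mathcal F_0$. The largest absolute partial sum of $Y_\tau-\mathbb E[Y_\tau\mid\mathcal F_{\tau-1}]$ then has expectation at most
$$54\,\mathbb E\sqrt{\Sigma\,\mathbb E[H\mid\mathcal F_0]}\le54\sqrt{3A_LM_L}.$$
Together, these estimates give
$$\mathbb E\max_{0\le r\le L'}\sum_{\tau\le r}Y_\tau\le189\sqrt{A_LM_L}. \tag{7}$$

*Step 3: quotas and spikes.* For $j\in J$, let $z_j=[\sum_{\tau\le L'}(x_{j,\tau}-\rho_j)]^+$. Truncation at zero can only raise a price, so $\eta_jz_j\le|p_{j,L'}-p_{j,0}|$. By (4) and the triangle inequality,
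$$\|z\|_\omega\le\sqrt{8LH/K}. \tag{8}$$

At most $z_j+1$ winners are blocked for user $j\in J$. Also $|J|\le\sum_j\sqrt{\rho_jL}=S\sqrt L$. The users in $Z$ receive at most $\Delta L$ notifications in total. Therefore
$$\sum_\tau\|\xi_\tau\|\le\|z\|_\omega+S\sqrt L+\Delta L\le\sqrt{8LH/K}+\sqrt{2LA_L}.$$
Since $\sqrt{48/K}=0.4$, (4) yields
$$\sum_\tau\|\beta_{\tau-1}-\beta^*\|\,\|\xi_\tau\|\le0.4H+\sqrt{12A_LH}. \tag{9}$$

*Step 4: the terms $Q_\tau$.* Both $g_\tau$ and $u^*$ are nonnegative, so $\|g_\tau-u^*\|^2\le\|g_\tau\|^2+S^2$. Moreover, $\|g_\tau\|^2$ is at most the sum of $\omega_j$ over the users served in that period. The quotas thus give $\sum_\tau\|g_\tau\|^2\le LS^2$.

Next, $(x_j-\rho_j)^2\le x_j+\rho_j$, and the right side sums over the epoch to at most $2\rho_jL+z_j$. Active users have $1\le\rho_jL/2$, so $\sum_{j\in J}\omega_j\le LS^2/2$. By (8) and Cauchy–Schwarz, $\sum_{j\in J}\omega_jz_j\le2LS\sqrt{H/K}$. Hence
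$$\sum_\tau Q_\tau\le(K+3)S^2+S\sqrt{KH}. \tag{10}$$

*Step 5: induction over epochs.* For $L\ge2$, Proposition 1 and (2) give
$$H_0\le\frac L3\Phi(\bar u^{L-1})+\frac LK\Phi(\bar u^{L/2-1}).$$
The final potential of epoch $L/2$ is at least $\frac{2L}3\Phi(\bar u^{L-1})$. That of epoch $L/4$ is at least $\frac L3\Phi(\bar u^{L/2-1})$. Therefore
$$\mathbb EH_0\le0.5M_{L/2}+0.01M_{L/4}.$$
This also holds for $L=1,2$ with the convention $M_{1/2}=M_{1/4}=S^2$, because $\Phi(0)\le S^2/2$.

Sum (6), maximize over the endpoint, and apply (7), (9) and (10). We get
$$M_L\le0.5M_{L/2}+0.01M_{L/4}+0.4M_L+210\sqrt{A_LM_L}+303A_L.$$
Since $210\sqrt{A_LM_L}\le0.04M_L+275625A_L$, it follows that
$$0.56M_L\le0.5M_{L/2}+0.01M_{L/4}+276000A_L.$$
As $A_L$ is nondecreasing, induction gives $M_L\le C_0A_L$ with $C_0=6\cdot10^6$.

*Step 6: the two bounds.* Let $t=L-1+\tau$. Then $L\le t$ and $L/3+\tau\ge t/3$. By (2),
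$$\mathbb E\|\beta^t-\beta^*\|^2\le6M_L/t\le6C_0(S^2/t+\Delta^2).$$

For the utilities, telescoping the update of $\bar u$ gives
$$tU^t=(L/3+\tau)\,\bar u^t+\sum_{N=1,2,4,\dots,L/2}\frac{2N}3\,\bar u^{2N-1}.$$
The coefficients sum to $t+1/3$, so $U^t$ dominates a convex combination of these nonnegative vectors. The term $c\bar u$ contributed by an epoch $N\le L$ satisfies $c\le4N/3$ and $c\,\mathbb E\Phi(\bar u)\le M_N$.

The function $\sqrt D$ is convex and coordinatewise nonincreasing, and $D\le2\Phi$. Minkowski's inequality now gives
$$\sqrt{\mathbb ED(U^t)}\le\frac1t\sum_{N=1,2,4,\dots,L}\sqrt{\tfrac83NM_N}.$$
Using $M_N\le C_0(S^2+t\Delta^2)$ and summing the geometric series, we conclude that $\mathbb ED(U^t)\le32C_0(S^2/t+\Delta^2)$. ∎

### A.2 For Section 4

**Proof of Theorem 2.** Let $B_0=B_1=1/2$. User $j$ has the menu $\{(1,1)\}$ with probability $\rho_j$, and $\{0\}$ otherwise. Any joint law across users will do. Both buyers have equilibrium utility $\bar\rho=\sum_j\rho_j$. Thus $V^2=2$ and $\sigma=\bar\rho^2/2$. The adversary deletes all notifications of the users in $Z$.

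For $j\notin Z$, the number $N_j$ of generated notifications is binomial with mean $s_j$ and variance $\nu\ge s_j/2\ge1/2$. Its fourth central moment is at most $3\nu^2+\nu\le5\nu^2$. Hölder's inequality gives $\mathbb E|N_j-s_j|\ge\sqrt{\nu/5}$, and so
$$\mathbb E[s_j-N_j]^+=\tfrac12\mathbb E|N_j-s_j|\ge\sqrt{s_j/40}.$$
A user in $Z$ leaves her whole capacity unused, and $s_j\ge(s_j+\sqrt{s_j})/2$. Summing over users and dividing by $T$,
$$\mathbb E[\bar\rho-U_i^T]\ge\frac{S/\sqrt T+\Delta}{\sqrt{40}},\qquad i=0,1.$$
By Jensen's inequality, $\mathbb ED(U^T)\ge(S^2/T+\Delta^2)/(40\bar\rho^2)$. This is the claimed bound. ∎

For Theorem 3(a), we need weights on ranks whose Poisson average approximates a step function.

**Lemma 2.** *For all $k,X>0$, there are reals $w_0,w_1,\dots$ with $\sum_rw_r^2\le ke^X$ such that $f(\lambda)=\sum_rw_re^{-\lambda}\lambda^r/r!$ satisfies*
$$0\le f\le1,\qquad\int_0^\infty f=k,\qquad\int_0^\infty|f-\mathbf 1_{[0,k]}|\le C_1\sqrt{k/X},$$
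*where $C_1$ is an absolute constant.*

*Proof.* Fix a radial Schwartz probability density $\varphi$ on $\mathbb R^2$ whose Fourier transform is supported in $\{|\xi|\le2\}$. One is obtained by squaring and normalizing the inverse transform of a real, smooth, radial bump supported in the unit disc.

Let $E$ be the centered disc of radius $\sqrt k$. Let $h$ be the convolution of $\mathbf 1_E$ with $X\varphi(\sqrt X\,\cdot)$, and define $f$ by $h(z)=f(|z|^2)$. Polar coordinates give $\int h=\pi\int f$. Hence $0\le f\le1$ and $\int f=k$.

The symmetric difference of $E$ and $E+y$ has area at most $4\sqrt k\,|y|$. Therefore
$$\pi\int_0^\infty|f-\mathbf 1_{[0,k]}|=\|h-\mathbf 1_E\|_1\le4\sqrt{k/X}\int|y|\varphi(y)\,dy.$$

It remains to find the weights. The transform $\hat h(\xi)=\int h(z)e^{-i\langle\xi,z\rangle}dz$ is real and radial, and vanishes for $|\xi|>2\sqrt X$. Put $\gamma(x)=\hat h(\xi)/\pi$ at $|\xi|=2\sqrt x$. Radial Fourier inversion and Plancherel's identity give
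$$f(\lambda)=\int_0^X\gamma(x)J_0(2\sqrt{x\lambda})\,dx,\qquad\int_0^X\gamma^2=\int_0^\infty f^2\le k,$$
where $J_0$ is the Bessel function.

The Laguerre polynomials $\mathcal L_r$ are orthonormal for the weight $e^{-x}$ on $[0,\infty)$. They satisfy $|\mathcal L_r(x)|\le e^{x/2}$ and
$$e^{-\lambda}\sum_r\mathcal L_r(x)\frac{\lambda^r}{r!}=J_0(2\sqrt{x\lambda});$$
see [17, §§5.1, 7.21]. Set $w_r=\int_0^X\gamma\mathcal L_r$. The last identity and dominated convergence give the required series for $f$. Bessel's inequality, applied to $\gamma(x)e^x$, gives $\sum_rw_r^2\le\int_0^X\gamma^2e^x\le ke^X$. ∎

**Proof of Theorem 3(a).** Draw $N\sim\mathrm{Poisson}(t/2)$. If $N>t$, output $\beta(0)$. This event has probability at most $2/t$, and by (2) the squared error on it is at most $\|u^*\|^2\le1$. Otherwise, run the procedure below on the first $N$ inputs. Up to an additive $2/t$, it suffices to analyze that procedure on an untruncated Poisson sample.

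*Estimating a subgradient from one user.* Attach an independent uniform label to each menu other than $\{0\}$. The labelled menus of different users form independent Poisson processes. Their intensity measures $\nu_j$ have total mass $\sum_j|\nu_j|\le km$, where $k=t/(2m)$.

Fix $\beta$, and order the points of user $j$ by decreasing bid, breaking ties by label. For a point $z$, let $v(z)$ be a vector attaining its bid, chosen by a fixed rule. Let $r(z)$ be the number of observed points ahead of it, and let $\lambda(z)$ be the $\nu_j$-mass ahead of it. The map $\lambda$ sends $\nu_j$ to Lebesgue measure on $[0,|\nu_j|]$.

With the weights of Lemma 2, define
$$\hat g_j(\beta)=\frac1k\sum_zw_{r(z)}v(z).$$
The Mecke formula for Poisson processes gives
$$\mathbb E\hat g_j(\beta)=\frac1k\int f(\lambda(z))\,v(z)\,d\nu_j(z).$$

We compare this with
$$g(\beta)=\frac1{km}\sum_j\int\mathbf 1\{\lambda(z)\le k\}\,v(z)\,d\nu_j(z).$$
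This is the expected per-period utility from sending each user her highest bids, up to total probability $1/m$. Among all fractional rules with these capacities, $g(\beta)$ maximizes $\langle\beta,\cdot\rangle$. By (1), $u^*$ maximizes $\langle\beta^*,\cdot\rangle$ over the same set. Hence
$$\langle\beta^*-\beta,g(\beta)-u^*\rangle\le0. \tag{11}$$

Lemma 2 implies
$$\Big\|\frac1m\sum_j\mathbb E\hat g_j(\beta)-g(\beta)\Big\|\le\frac{C_1}{\sqrt{kX}},\qquad\|\mathbb E\hat g_j(\beta)\|\le1,\qquad\frac1m\sum_j\mathbb E\|\hat g_j(\beta)\|^2\le e^X. \tag{12}$$
For the last bound, Cauchy–Schwarz gives $\|\hat g_j\|^2\le N_j\sum_rw_r^2/k^2$, where $N_j$ is the number of points of user $j$.

*The estimator.* Start from $u_0=0$. In rounds $\tau=1,\dots,R$, draw a user $j$ uniformly and independently. Put $g_\tau=\hat g_j(\beta(u_{\tau-1}))$ if she has not been drawn before, and $g_\tau=0$ otherwise. Update
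$$u_\tau=u_{\tau-1}+\frac3{\tau+3}(g_\tau-u_{\tau-1}),$$
and finally output $\tilde\beta=\beta(u_R)$.

Given the earlier rounds, the processes of the unused users retain their original laws. By (12), the conditional mean of $g_\tau$ is within
$$\zeta:=C_1/\sqrt{kX}+R/m$$
of $g(\beta(u_{\tau-1}))$, and $\mathbb E\|g_\tau-u^*\|^2\le4e^X$.

Put $\phi_\tau=\mathbb E\Phi(u_\tau)$. From (2), (11), and (3) with $a=(\tau+3)/3$,
$$(\tau+3)\phi_\tau\le\tau\phi_{\tau-1}+3\zeta\sqrt{2\phi_{\tau-1}}+\frac{18e^X}\tau\le(\tau+1)\phi_{\tau-1}+\frac92\zeta^2+\frac{18e^X}\tau.$$
Multiply by $\tau+2$ and telescope. Since $\phi_0\le1/2$, this gives $\phi_R=O(\zeta^2+e^X/R)$.

Choose $R=\lceil m^{2/3}\rceil$ and $X=\frac16\log m$. By (2), the total mean-square error is
$$O\Big(\frac m{t\log m}+m^{-1/2}+\frac1t\Big).$$
The first term dominates when $t\le m^{4/3}$. ∎

**Proof of Theorem 3(b).** We use the following special case of [15, Theorem 3]. Let $P_0$ be uniform on $[m]$, let $m$ be sufficiently large, and let $m/\log m\le t\le m^{4/3}$. Given a $\mathrm{Poisson}(2t)$ number of samples from an unknown distribution $P$ on $[m]$, every estimator of $\|P-P_0\|_1$ has worst-case mean-square error at least $c'm/(t\log m)$, where $c'>0$ is absolute.

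Given $P$, consider the market in which each period generates one notification with value $(1,1)$, for a user drawn from $(P+P_0)/2$. One sample from $P$ suffices to simulate a period. For both buyers,
$$u_i^*=\sum_j\min\Big(\frac{P(j)+1/m}2,\frac1m\Big)=1-\frac{\|P-P_0\|_1}4\in[1/2,1].$$
Thus $\ell_i=1/4$ is admissible, $\beta_1^*\in[1/2,1]$, and $\|P-P_0\|_1=4-2/\beta_1^*$. The map $\beta\mapsto4-2/\beta$ is 8-Lipschitz on $[1/2,1]$.

Suppose an estimator of $\beta^*$ has error at most $\mathcal R$ in all these markets. Run it on $t$ simulated periods, clip its estimate of $\beta_1^*$ to $[1/2,1]$, and apply this map. If fewer than $t$ samples are available, which has probability at most $2/t$, output zero. The result estimates $\|P-P_0\|_1$ with mean-square error at most $64\mathcal R+8/t$. Hence
$$64\mathcal R+\frac8t\ge\frac{c'm}{t\log m},$$
which proves the claim for large $m$. ∎
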